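\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gap}{gap}
\allowdisplaybreaks

\title{\textbf{On Win-or-Learn-Fast Methods for Saddle Point Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Win or Learn Fast (WoLF) is a classical way of making gradient learners converge in games, but its convergence theory has been confined to two actions per player. We prove that Bowling's GIGA-WoLF converges to a saddle point in every smooth convex--concave game on compact convex sets, both in self-play and against plain projected gradient ascent. For self-play in general-sum bimatrix games, we prove that either the mean Nash gap is small or both players have linearly negative regret. In contrast, the earlier form of WoLF, which only switches between two learning rates, fails in Rock--Paper--Scissors. The analysis treats GIGA-WoLF as a scaled method with negative momentum, and it allows each player its own RMSProp or Adam scaling.
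\end{abstract}

\section{Introduction}

Consider two players who repeatedly meet in the saddle point problem
\begin{equation}\label{eq:spp}
\min_{x\in\X}\max_{y\in\Y} f(x,y),
\end{equation}
each observing only its own gradient. Projected gradient play, known in this setting as GIGA \cite{zink}, has sublinear regret. Its strategies, however, can circle around the equilibrium or move away from it \cite{skm,bp}.

One of the first remedies in multi-agent learning was the Win or Learn Fast principle of Bowling and Veloso \cite{bv}: adapt cautiously when doing better than a benchmark, and quickly otherwise. Their method, WoLF-IGA, uses an equilibrium strategy as the benchmark. Bowling \cite{bow} removed the need to know an equilibrium. In his GIGA-WoLF, the benchmark is a second strategy that follows the same gradients three times more slowly.

Bowling proved that GIGA-WoLF has $\mathcal O(\sqrt T)$ regret, and that with infinitesimal steps it converges against GIGA in $2\times2$ games. His experiments suggested three further properties. The method converges in larger zero-sum games. It forces a GIGA opponent to converge too. When it fails to converge in self-play, its regret becomes negative, which he called negative non-convergence regret. To our knowledge, none of these has been proved beyond two actions.

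\subsection{Our contribution and related works}

\textbf{Convergence in every convex--concave game.} The strategies of GIGA-WoLF converge to a single saddle point of \eqref{eq:spp} (Theorem~\ref{th:main}). The equilibrium need not be unique or interior. The result is for the discrete method, with any sufficiently small nonsummable stepsizes. It covers small constant steps and the original schedule $1/\sqrt t$.

\textbf{One WoLF player is enough.} The same theorem holds when the opponent runs GIGA.

\textbf{Negative non-convergence regret.} In any bimatrix game, if the mean Nash gap of self-play is at least $\varepsilon$, then each player's regret is at most $-\kappa T$, where $\kappa>0$ depends on $\varepsilon$ and the game (Theorem~\ref{th:nnr}). We also obtain a gradient-variation regret bound against arbitrary opponents (Theorem~\ref{th:var}).

\textbf{Switching the learning rate is not enough.} The convergence theorem for WoLF-IGA does not extend to zero-sum games with three actions (Proposition~\ref{pr:rps}).

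\textbf{Technique.} To handle changing scalings, we follow the analysis of scaled methods by Beznosikov et al.~\cite{bez}. They use one scaling matrix in all substeps of an iteration, measure progress in the norm of that matrix, and pay a factor close to one when it changes. Their second method adds negative momentum towards an anchor, and the anchor enters the potential. GIGA-WoLF has this form: its learning rates are the scaling and its benchmark is the anchor.

Their proof does not apply directly, because GIGA-WoLF has no extrapolation step and its momentum coefficient can be arbitrarily small. Our main new ingredient, Lemma~\ref{lem:outrun}, shows that a moving anchor cannot keep up with the played strategy. The momentum therefore dissipates the potential whenever the anchor moves.

\begin{table}[h]
\centering\footnotesize
\caption{Convergence guarantees for WoLF methods.}\label{tab}
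\begin{tabular}{|c|c|c|c|c|c|}
\hline
\textbf{Method}&\textbf{Reference}&\textbf{Games}&\textbf{Opponent}&\textbf{Steps}&\textbf{Needs equilibrium?}\\ \hline
WoLF-IGA&\cite{bv}&$2\times2$ general-sum&itself&infinitesimal&yes\\ \hline
GIGA-WoLF&\cite{bow}&$2\times2$ general-sum&GIGA&infinitesimal&no\\ \hline\hline
GIGA-WoLF&this paper&convex--concave&itself or GIGA&finite&no\\ \hline
GIGA-WoLF&this paper&$N$-player monotone&itself&finite&no\\ \hline
\end{tabular}
\end{table}

\textbf{Main competitors.} Table~\ref{tab} lists the closest results. Later work in the same line replaced WoLF by a prediction of the opponent's next strategy \cite{zl,swz}.

Last-iterate convergence in convex--concave games is well known for Extra Gradient and optimistic methods \cite{kor,pop,coz}, also with player-specific adaptive steps \cite{ham}. Negative momentum for such games is studied in \cite{swa}, and one-sided extrapolation is the basis of \cite{cp}. For optimistic methods, gradient-variation bounds are due to \cite{chi,rs}, and an alternative between approximate equilibrium and negative regret is due to \cite{afps}. The analyses of optimistic methods rest on extrapolation and do not cover GIGA-WoLF. The last step of our convergence proof is the usual variable-metric quasi-Fej\'er argument \cite{cv}.

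\section{Problem Setup and Assumptions}

The Euclidean norm is $\|\cdot\|$, and $\|u\|_D^2=\la u,Du\ra$ for a positive definite matrix $D$. The projection onto $\X$ in this norm is $\Pi^D_\X$. The sets $\X,\Y$ are finite-dimensional, compact and convex, with diameters $\Omega_x,\Omega_y$. We put
\[
\Z=\X\times\Y,\qquad \Omega^2=\Omega_x^2+\Omega_y^2>0,\qquad F(z)=(\nabla_xf(z),-\nabla_yf(z)).
\]
In round $t$, each player receives its own block of $F(z_t)$ exactly. In a matrix game, this is its vector of expected losses. We use two criteria:
\[
\gap(z)=\max_{y'\in\Y}f(x,y')-\min_{x'\in\X}f(x',y),\qquad
\res(z)=\max_{u\in\Z}\la F(z),z-u\ra .
\]

\begin{assumption}[Convexity--concavity]\label{as:c}
One of the following holds.

\textbf{(C)} The function $f$ is convex in $x$ and concave in $y$.

\textbf{(NC)} There is $z^*\in\Z$ with $\la F(z),z-z^*\ra\ge0$ for all $z\in\Z$ (the Minty condition).
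\end{assumption}

Under (C) we have $\gap\le\res$, the zeros of $\res$ are the saddle points, and every saddle point satisfies (NC).

\begin{assumption}[Smoothness]\label{as:l}
The operator $F$ is $L$-Lipschitz on $\Z$. Its blocks are bounded in norm by $G_x$ and $G_y$, where $G_x^2+G_y^2\le L^2\Omega^2$.
\end{assumption}

The last inequality can always be arranged by increasing $L$.

\begin{assumption}[Scaling]\label{as:d}
Each player $i$ uses symmetric matrices $D^i_t$, which may depend on the history, such that for some $\Gamma\ge1$ and $\rho_t\ge0$,
\[
I\preccurlyeq D^i_t\preccurlyeq\Gamma I,\qquad
(1+\rho_t)^{-1}D^i_t\preccurlyeq D^i_{t+1}\preccurlyeq(1+\rho_t)D^i_t .
\]
\end{assumption}

The total drift of the scaling is measured by $S_T=1+\sum_{t<T}\rho_t$.

\section{Scaled WoLF Methods}

We first examine WoLF-IGA. Take Rock--Paper--Scissors on two probability simplices:
\[
f(x,y)=x^\top Ay,\qquad A=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.
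\]
Its only equilibrium $z^*=(x^*,y^*)$ is uniform. In the relative interior, gradient play with variable learning rates is
\begin{equation}\label{eq:iga}
\dot x=-\ell_x(t)Ay,\qquad \dot y=\ell_y(t)A^\top x .
\end{equation}
In WoLF-IGA, a player uses the rate $\ell_{\min}$ if its current strategy does better against the opponent than its equilibrium strategy would. Otherwise it uses $\ell_{\max}>\ell_{\min}$.

\begin{proposition}\label{pr:rps}
For arbitrary bounded measurable rates, \eqref{eq:iga} conserves the probability $\la x,y\ra$ of a draw. If $\|z(0)-z^*\|^2<1/6$, then WoLF-IGA satisfies
\[
\|z(t)-z^*\|^2\ge2\left|\la x(0),y(0)\ra-\tfrac13\right|\quad\text{for all }t\ge0 .
\]
It therefore fails to converge from almost every point of this ball.
\end{proposition}

We now turn to GIGA-WoLF. Algorithm~\ref{alg} is written for the minimizing player, who has $g_t=\nabla_xf(z_t)$. The maximizing player uses $\Y$ and $g_t=-\nabla_yf(z_t)$. For $D_t=I$, this is the method of \cite{bow}. By \emph{scaled GIGA} we mean the same method without the anchor, so that $x_{t+1}=x_{t+1/2}$.

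\begin{algorithm}[h]
\caption{\texttt{Scaled GIGA-WoLF} (one player)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0,w_0\in\X$, stepsizes $\gamma_t>0$
\For{$t=0,1,2,\ldots$}
\State Play $x_t$, receive $g_t$ and choose $D_t$
\State $x_{t+1/2}=\Pi^{D_t}_\X(x_t-\gamma_tD_t^{-1}g_t)$
\State $w_{t+1}=\Pi^{D_t}_\X(w_t-\tfrac13\gamma_tD_t^{-1}g_t)$
\State $\delta_t=\min\{1,\ \|w_{t+1}-w_t\|_{D_t}/\|w_{t+1}-x_{t+1/2}\|_{D_t}\}$ \quad ($\delta_t=1$ if the denominator is $0$)
\State $x_{t+1}=x_{t+1/2}+\delta_t(w_{t+1}-x_{t+1/2})$
\EndFor
\end{algorithmic}
\end{algorithm}

The sequence $\gamma_t$ is common to the players. This is only a normalization, since individual learning rates can be placed in $D_t$. The usual adaptive scalings are covered by the following two-sided form of \cite[Lemma 1]{bez}.

\begin{lemma}\label{lem:ema}
Let $\tilde D_0$ and $H_t$ be diagonal, with entries at most $\Gamma\ge1$ in absolute value. For $k\in\{1,2\}$, define entrywise
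\[
\tilde D_{t}^k=\beta_{t}\tilde D_{t-1}^k+(1-\beta_{t})H_{t}^k,\qquad D_t=\max\{1,|\tilde D_t|\}
\]
on the diagonal, where $\beta_t\in[0,1]$. Then Assumption~\ref{as:d} holds with $\rho_t=C_\Gamma(1-\beta_{t+1})$, where $C_\Gamma=2\Gamma$ for $k=1$ and $C_\Gamma=\Gamma^2/2$ for $k=2$.
\end{lemma}

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ with the following property. Let Assumptions~\ref{as:l} and \ref{as:d} hold, and let $\gamma_t\le c/L$. Suppose that one player runs Algorithm~\ref{alg} and the other runs either Algorithm~\ref{alg} or scaled GIGA. Then, from any initial points and for all $T\ge1$,
\begin{equation}\label{eq:master}
\max_{u\in\Z}\sum_{t<T}\gamma_t\la F(z_t),z_t-u\ra+\frac{c}{L\Gamma\Omega^2}\sum_{t<T}\gamma_t\res(z_t)^2\le4\Gamma\Omega^2S_T .
\end{equation}
In particular,

$\bullet$ under Assumption~\ref{as:c}(NC),
\[
\sum_{t<T}\gamma_t\res(z_t)^2\le\frac4c\,L\Gamma^2\Omega^4S_T;
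\]

$\bullet$ under Assumption~\ref{as:c}(C), the average $z_T^{avg}=\sum_{t<T}\gamma_tz_t/\sum_{t<T}\gamma_t$ also satisfies
\[
\gap(z_T^{avg})\le\frac{4\Gamma\Omega^2S_T}{\sum_{t<T}\gamma_t}.
\]
Moreover, under Assumption~\ref{as:c}(C) with $\sum_t\gamma_t=\infty$ and $\sum_t\rho_t<\infty$, the sequence $z_t$ converges to a saddle point of \eqref{eq:spp}.
\end{theorem}

\begin{corollary}[Original GIGA-WoLF]\label{cor:orig}
Let Assumptions~\ref{as:c}(C) and \ref{as:l} hold, as they do in any zero-sum matrix game. Let one player run unscaled GIGA-WoLF and the other unscaled GIGA-WoLF or GIGA. Suppose that player $i$ uses the stepsizes $\eta^i_t=c_i(t+t_i)^{-\alpha}$, with $\alpha\in(0,1]$ and arbitrary $c_i,t_i>0$. Then the strategies converge to a Nash equilibrium.
\end{corollary}

\begin{corollary}[RMSProp and Adam scalings]\label{cor:ema}
In Theorem~\ref{th:main}, take $\gamma_t\equiv c/L$ and the scalings of Lemma~\ref{lem:ema} with $\beta_t\equiv\beta\ge1-1/(C_\Gamma T)$. Then

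$\bullet$ in case (C), $T=\mathcal O(\Gamma L\Omega^2/\varepsilon)$ rounds give $\gap(z_T^{avg})\le\varepsilon$;

$\bullet$ in case (NC), $T=\mathcal O(\Gamma^2L^2\Omega^4/\varepsilon^2)$ rounds give $\frac1T\sum_{t<T}\res(z_t)^2\le\varepsilon^2$.

For Adam's rule $\beta_t=(\beta-\beta^{t+1})/(1-\beta^{t+1})$ with such a $\beta<1$, both bounds hold up to a factor $\tilde{\mathcal O}(C_\Gamma)$.
\end{corollary}

\textbf{Discussion.}

$\bullet$ Progress in the residual is governed by $\sum\gamma_t$. For Extra Gradient it is governed by $\sum\gamma_t^2$: on $f=xy$, one step multiplies $\|z\|^2$ by $1-\gamma_t^2+\gamma_t^4$. With steps of order $1/t$, GIGA-WoLF converges and Extra Gradient need not.

$\bullet$ With constant steps, the dependence on $T$ matches the classical bounds for the average and the best iterate of optimistic methods. We prove convergence of the last iterate, but no rate for it.

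$\bullet$ The constant $c$ produced by the proof is very small, and we have not tried to optimize it. It plays no role in Corollary~\ref{cor:orig}.

$\bullet$ The results assume exact gradients. They do not cover sampled payoffs or the Q-learning variant WoLF-PHC of \cite{bv}.

\section{Beyond Zero-Sum Games}

In self-play, inequality \eqref{eq:master} does not need the zero-sum structure. Consider $N$ players with compact convex strategy sets of diameters $\Omega_i$. Let $F$ collect the gradients of their losses in their own variables. Put $\Omega^2=\sum_i\Omega_i^2$, and read Assumption~\ref{as:l} with $\sum_iG_i^2\le L^2\Omega^2$.

\begin{theorem}\label{th:n}
Let Assumptions~\ref{as:l} and \ref{as:d} hold, and let all $N$ players run Algorithm~\ref{alg} with $\gamma_t\le c/L$. Then \eqref{eq:master} holds. If, in addition, $F$ is monotone, $\sum_t\gamma_t=\infty$ and $\sum_t\rho_t<\infty$, then $z_t$ converges to a Nash equilibrium.
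\end{theorem}

The first term of \eqref{eq:master} is the sum of the players' weighted regrets. In bimatrix games we can bound the ordinary regret of each player,
\[
\mathrm{Reg}_T=\max_{u}\sum_{t<T}\la g_t,x_t-u\ra .
\]
In such games $\res(z)$ is the Nash gap, that is, the sum of the players' gains from their best deviations.

\begin{theorem}[Negative non-convergence regret]\label{th:nnr}
Fix a bimatrix game, and let both players run unscaled GIGA-WoLF with stepsizes $\eta_t=1/\sqrt{t+1}$. For every $\varepsilon>0$ there are $\kappa>0$ and $T_0$ such that, for all $T\ge T_0$ and all initial points,
\[
\frac1T\sum_{t<T}\res(z_t)\ge\varepsilon\quad\Longrightarrow\quad \mathrm{Reg}_T\le-\kappa T\ \text{ for each player.}
\]
\end{theorem}

The last result makes no assumption on the opponent.

\begin{theorem}\label{th:var}
Let one player run Algorithm~\ref{alg} with $\gamma_t\equiv\gamma$ under Assumption~\ref{as:d}, against arbitrary vectors with $\|g_t\|\le G_x$. Then, for an absolute constant $C$,
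\[
\mathrm{Reg}_T\le\frac{3\Gamma\Omega_x^2S_T}{\gamma}+C\gamma\Big(G_x^2S_T+\sum_{t<T-1}\|g_{t+1}-g_t\|^2\Big).
\]
\end{theorem}

\appendix

\section{TECHNICAL LEMMAS}

Throughout this section, one player runs Algorithm~\ref{alg} under Assumption~\ref{as:d} against arbitrary vectors with $\|g_t\|\le G_x$. Write $\|\cdot\|_t=\|\cdot\|_{D_t}$, so that $\|\cdot\|\le\|\cdot\|_t$. Define
\begin{gather*}
x_{t+1/2}=x_t+\gamma_ta_t,\qquad w_{t+1}=w_t+\tfrac13\gamma_tb_t,\\
d_t=x_t-w_t,\qquad h_t=x_{t+1/2}-w_{t+1},\qquad p_t=\delta_th_t .
\end{gather*}
Thus $x_{t+1}=x_{t+1/2}-p_t$, $\ d_{t+1}=(1-\delta_t)h_t$ and $\|p_t\|_t=\min\{\frac13\gamma_t\|b_t\|_t,\|h_t\|_t\}$.

The optimality conditions of the two projections are
\begin{equation}\label{eq:vi}
\la g_t+D_ta_t,u-x_{t+1/2}\ra\ge0,\qquad\la g_t+D_tb_t,u-w_{t+1}\ra\ge0\qquad(u\in\X).
\end{equation}
We use four further quantities:
\begin{align*}
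q_t&=\la g_t,x_t-x_{t+1/2}\ra, & U_t&=q_t+\gamma_t\|b_t\|_t^2,\\
\nu_t&=\la g_t+D_tb_t,h_t\ra, & P_t&=\tfrac1{12}\gamma_t^2\|b_t\|_t^2+\tfrac12\gamma_t\|b_t\|_t\|h_t\|_t+\tfrac12\gamma_t\nu_t .
\end{align*}
Here $U_t$ measures motion and $P_t$ measures dissipation.

Taking $u=x_t$ and $u=w_t$, respectively, in \eqref{eq:vi} gives
\begin{equation}\label{eq:f1}
\|a_t\|_t^2\le-\la g_t,a_t\ra=q_t/\gamma_t,\qquad\|b_t\|_t^2\le-\la g_t,b_t\ra .
\end{equation}
Hence $\|a_t\|_t,\|b_t\|_t\le G_x$ and
\begin{equation}\label{eq:f2}
0\le U_t\le2\gamma_tG_x^2,\qquad
\|x_{t+1}-x_t\|_t^2\le\gamma_t^2\big(\|a_t\|_t+\tfrac13\|b_t\|_t\big)^2\le2\gamma_tU_t .
\end{equation}
Taking $u=w_{t+1}$ and $u=x_{t+1/2}$, respectively, gives $\nu_t\ge0$ and
\begin{equation}\label{eq:f3}
-\la D_tb_t,h_t\ra\le\la g_t,h_t\ra\le-\la D_ta_t,h_t\ra .
\end{equation}
Multiplying by $\delta_t$, we get
\begin{equation}\label{eq:f4}
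-\tfrac13\gamma_t\|b_t\|_t^2\le\la g_t,p_t\ra\le\tfrac13\gamma_t\|a_t\|_t\|b_t\|_t .
\end{equation}
Finally, $\la D_tp_t,d_{t+1}\ra\ge0$ implies
$\|x_{t+1/2}-u\|_t^2\ge\|x_{t+1}-u\|_t^2+2\la D_tp_t,w_{t+1}-u\ra$.
Together with the first condition in \eqref{eq:vi}, this yields, for $u\in\X$,
\begin{equation}\label{eq:f5}
\|x_{t+1}-u\|_t^2\le\|x_t-u\|_t^2-2\gamma_t\la g_t,x_{t+1/2}-u\ra+2\|p_t\|_t\|w_{t+1}-u\|_t .
\end{equation}

\begin{lemma}[One step]\label{lem:step}
For $u\in\X$, let $E_t(u)=\frac32\|w_t-u\|_t^2+\frac34\|d_t\|_t^2$. Then $E_t(u)\le3\Gamma\Omega_x^2$ and
\begin{align}
\gamma_t\la g_t,x_t-u\ra&\le E_t(u)-E_{t+1}(u)-P_t+\gamma_tq_t+3\rho_t\Gamma\Omega_x^2,\label{eq:step}\\
\|d_{t+1}\|_{t+1}^2&\le\|d_t\|_t^2+3P_t+\rho_t\Gamma\Omega_x^2.\label{eq:d}
\end{align}
\end{lemma}

\textbf{Proof:} The bound on $E_t$ is immediate. Put $s=\frac13\gamma_t\|b_t\|_t$. The second condition in \eqref{eq:vi} gives
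\begin{equation}\label{eq:s1}
\gamma_t\la g_t,w_{t+1}-u\ra\le\tfrac32\big(\|w_t-u\|_t^2-\|w_{t+1}-u\|_t^2-s^2\big).
\end{equation}
Take $\frac32$ times the right inequality in \eqref{eq:f3}, and subtract $\frac12$ times the identity $\la g_t,h_t\ra=\nu_t-\la D_tb_t,h_t\ra$. Since $\gamma_t(a_t-b_t/3)=h_t-d_t$, we obtain
\begin{equation}\label{eq:s2}
\gamma_t\la g_t,h_t\ra\le-\tfrac32\la D_t(h_t-d_t),h_t\ra-\tfrac12\gamma_t\nu_t
\le\tfrac34\big(\|d_t\|_t^2-\|h_t\|_t^2\big)-\tfrac12\gamma_t\nu_t .
\end{equation}
Next, $\|d_{t+1}\|_t^2=\max\{0,\|h_t\|_t-s\}^2\le(\|h_t\|_t-s)^2$. Therefore
\[
\tfrac32s^2+\tfrac34\|h_t\|_t^2+\tfrac12\gamma_t\nu_t
\ge\tfrac34\|d_{t+1}\|_t^2+\tfrac34s^2+\tfrac32s\|h_t\|_t+\tfrac12\gamma_t\nu_t
=\tfrac34\|d_{t+1}\|_t^2+P_t .
\]
Adding \eqref{eq:s1} and \eqref{eq:s2} now gives
\[
\gamma_t\la g_t,x_{t+1/2}-u\ra\le E_t(u)-\Big[\tfrac32\|w_{t+1}-u\|_t^2+\tfrac34\|d_{t+1}\|_t^2\Big]-P_t .
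\]
The bracket is at most $3\Gamma\Omega_x^2$, and $E_{t+1}(u)$ is at most $1+\rho_t$ times the bracket. Adding $\gamma_tq_t$ proves \eqref{eq:step}.

By \eqref{eq:s2} and the left inequality in \eqref{eq:f3},
\[
\|d_{t+1}\|_t^2\le\|h_t\|_t^2\le\|d_t\|_t^2+\tfrac43\gamma_t\|b_t\|_t\|h_t\|_t\le\|d_t\|_t^2+3P_t .
\]
The same change of norm proves \eqref{eq:d}. $\square$

\medskip
Fix $\zeta=1/100$. For an interval of rounds $W=\{s,\dots,r\}$, let $\gamma(W)$, $P(W)$ and $U(W)$ be the sums of $\gamma_t$, $P_t$ and $U_t$ over $W$, and let
\[
\omega(W)=\sum_{t=s}^{r-1}\|g_{t+1}-g_t\| .
\]
Call $W$ \emph{calm} if $\prod_{t\in W}(1+\rho_t)\le1+\zeta$. In that case, the squared norms with indices $s,\dots,r+1$ differ by a factor of at most $1+\zeta$.

On a calm interval, the speed of the anchor is almost nonincreasing. Indeed, \eqref{eq:vi} with $u=w_{t+2}$ gives $\la g_t+D_tb_t,b_{t+1}\ra\ge0$. By \eqref{eq:f1},
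\[
\|b_{t+1}\|_{t+1}^2\le\la g_t-g_{t+1}+D_tb_t,b_{t+1}\ra,
\]
so $\|b_{t+1}\|_{t+1}\le(1+\rho_t)\|b_t\|_t+\|g_{t+1}-g_t\|$. For $t\le t'$ in a calm $W$, this gives
\begin{equation}\label{eq:speed}
\|b_{t'}\|_{t'}\le(1+\zeta)\big(\|b_t\|_t+\omega(W)\big).
\end{equation}

\begin{lemma}[A moving anchor forces dissipation]\label{lem:outrun}
If $W=\{s,\dots,r\}$ is calm, then
\[
\|b_r\|_r^2\le\zeta^{-5}\frac{P(W)}{\gamma(W)^2}+\zeta^{-2}\omega(W)^2 .
\]
\end{lemma}

\textbf{Proof:} Put $v=\|b_r\|_r$ and $\omega=\omega(W)$. We may assume that $v>0$ and $\omega\le\zeta v$.

\emph{Step 1: an interval of almost constant speed.} The sequence $v_t=\max_{t\le t'\le r}\|b_{t'}\|_{t'}$ is nonincreasing and at least $v$. By \eqref{eq:speed}, $\|b_t\|_t\ge(1-2\zeta)v_t$. The sets
\[
I_k=\{t\in W:(1+\zeta)^kv\le v_t<(1+\zeta)^{k+1}v\},\qquad k\ge0,
\]
are intervals that partition $W$. Since $\sum_{k\ge0}(1+\zeta)^{-k-1}=1/\zeta$, some $k$ satisfies $(1+\zeta)^{k+1}\gamma(I_k)\ge\zeta\gamma(W)$. Put $I=I_k$, $\theta=\gamma(I)$ and $V=(1+\zeta)^{k+1}v$. Then
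\begin{equation}\label{eq:level}
V\theta\ge\zeta v\gamma(W),\qquad\omega\le\zeta V,\qquad(1-3\zeta)V\le\|b_t\|_t\le V\quad(t\in I).
\end{equation}
It suffices to prove that $P(I)\ge\zeta^3V^2\theta^2$. Suppose this is false.

\emph{Step 2: the strategy is close to the anchor.} The first two terms of $P_t$ and \eqref{eq:level} give
\[
\gamma_t\le\zeta\theta\quad(t\in I),\qquad\sum_{t\in I}\gamma_t\|h_t\|_t\le\tfrac14\zeta^2V\theta^2 .
\]
Let $m=\max I$ and $\sigma_t=\sum_{j=t+1}^m\gamma_j$. The rounds $t\in I$ with $\sigma_t\ge\theta/2$ have total stepsize at least $(\frac12-\zeta)\theta\ge\theta/4$. One of them, say $l$, therefore has $\|h_l\|_l\le\zeta^2V\theta$. With $\sigma=\sigma_l\ge\theta/2$, we get
\begin{equation}\label{eq:close}
\|h_l\|_l\le\zeta V\sigma,\qquad\sum_{t\in I}\gamma_t\|h_t\|_t\le\zeta^2V\sigma^2,\qquad\gamma_t\le2\zeta\sigma\quad(t\in I).
\end{equation}

\emph{Step 3: the strategy moves too fast to stay close.} Take $u=w_{m+1}$. For $t\in I$ we have $w_{t+1}-u=-\frac13\sum_{j=t+1}^m\gamma_jb_j$. By \eqref{eq:f1} and \eqref{eq:level},
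\[
-\la g_t,b_j\ra\ge\|b_j\|_j^2-\omega V\ge(1-7\zeta)V^2\qquad(t,j\in I).
\]
Consequently,
\[
\|w_{t+1}-u\|_t\le\tfrac13(1+\zeta)V\sigma_t,\qquad\la g_t,w_{t+1}-u\ra\ge\tfrac13(1-7\zeta)V^2\sigma_t .
\]
Also $\la g_t,h_t\ra\ge-V\|h_t\|_t$ by \eqref{eq:f3}, and $\|p_t\|_t\le\gamma_tV/3$. Substitute these four bounds into \eqref{eq:f5}, and write $R_t=\|x_t-u\|_t^2$. Since $\frac23(1-7\zeta)-\frac29(1+\zeta)\ge0.39$,
\[
(1+\rho_t)^{-1}R_{t+1}\le R_t-0.39\,V^2\gamma_t\sigma_t+2V\gamma_t\|h_t\|_t\qquad(t\in I).
\]
Multiply by $\prod_{j=l+1}^{t-1}(1+\rho_j)^{-1}\in[1/1.01,1]$ and sum over $t=l+1,\dots,m$. By \eqref{eq:close},
\[
\sum_{t=l+1}^m\gamma_t\sigma_t=\tfrac12\Big(\sigma^2-\sum_{t=l+1}^m\gamma_t^2\Big)\ge0.49\,\sigma^2,
\]
and so
\[
R_{l+1}\ge\Big(\frac{0.39\cdot0.49}{1.01}-2\zeta^2\Big)V^2\sigma^2>0.18\,V^2\sigma^2 .
\]
On the other hand, $\|d_{l+1}\|_l\le\|h_l\|_l$ gives
\[
R_{l+1}\le(1+\zeta)\big(\|h_l\|_l+\|w_{l+1}-u\|_l\big)^2\le1.01\Big(0.01+\frac{1.01}3\Big)^2V^2\sigma^2<0.13\,V^2\sigma^2 .
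\]
This is a contradiction. $\square$

\begin{lemma}[Motion of the played strategy]\label{lem:fast}
Let $W=\{s,\dots,r\}$ be calm, and let $\|b_t\|_t\le B$ on $W$. Then
\[
\sum_{t=s+1}^rq_t\le2\nu_s+2\gamma(W)\big(\omega(W)+2B\big)^2 .
\]
\end{lemma}

\textbf{Proof:} Put $M=\omega(W)+2B$. The second condition in \eqref{eq:vi}, in round $s$ with $u=x_{r+1}$, gives
\[
\sum_{t=s+1}^r\la g_s+D_sb_s,x_t-x_{t+1}\ra\le\la g_s+D_sb_s,d_{s+1}\ra=(1-\delta_s)\nu_s\le\nu_s .
\]
The $t$-th summand equals $q_t+\la g_t,p_t\ra+\la g_s-g_t+D_sb_s,x_t-x_{t+1}\ra$. By \eqref{eq:f4} and \eqref{eq:f2}, it is at least
\[
q_t-\tfrac13\gamma_tB^2-M\gamma_t\big(\|a_t\|_t+\tfrac13B\big)\ge\tfrac12q_t-\gamma_tM^2 .
\]
The last step uses $B\le M/2$ and $M\gamma_t\|a_t\|_t\le\frac12q_t+\frac12\gamma_tM^2$. Summing over $t$ finishes the proof. $\square$

\begin{lemma}[Dissipation controls motion]\label{lem:sum}
There is an absolute constant $C_0\ge1$ such that, whenever $\gamma_t\le\tau$ for all $t<T$,
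\[
\sum_{t<T}U_t\le C_0\Big(\frac1\tau\sum_{t<T}P_t+\tau^2\sum_{t<T-1}\frac{\|g_{t+1}-g_t\|^2}{\gamma_t}+\tau G_x^2S_T\Big).
\]
\end{lemma}

\textbf{Proof:} Below, $C$ denotes absolute constants. Cut $\{0,\dots,T-1\}$ greedily into consecutive intervals $W_1,\dots,W_n$, with $\gamma(W_j)\le2\tau$ for all $j$ and $\gamma(W_j)\ge\tau$ for $j<n$. For $j\ge3$, put $J_j=W_{j-2}\cup W_{j-1}\cup W_j$.

Suppose that $J_j$ is calm. Lemma~\ref{lem:outrun} on $W_{j-2}$, followed by \eqref{eq:speed} on $J_j$, gives
\[
B^2:=\max_{t\in W_{j-1}\cup W_j}\|b_t\|_t^2\le C\big(\tau^{-2}P(J_j)+\omega(J_j)^2\big).
\]
Some $s\in W_{j-1}$ has $\nu_s\le2P(W_{j-1})/\tau$. Lemma~\ref{lem:fast} on $\{s,\dots,\max W_j\}$ then yields
\[
U(W_j)\le C\big(\tau^{-1}P(J_j)+\tau\,\omega(J_j)^2\big).
\]
By the Cauchy--Schwarz inequality, $\omega(J_j)^2\le6\tau\sum_{t,t+1\in J_j}\|g_{t+1}-g_t\|^2/\gamma_t$. Each round lies in at most three of the $J_j$, so these $j$ contribute the first two terms of the claim.

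If $J_j$ is not calm, then $\sum_{t\in J_j}\rho_t\ge\log(1+\zeta)$. The number of such $j$, together with $j=1,2$, is thus at most $CS_T$. For each of them, $U(W_j)\le4\tau G_x^2$ by \eqref{eq:f2}. This gives the third term. $\square$

\section{MISSING PROOFS}

\subsection{Proof of Proposition \ref{pr:rps}}

Since $A$ is skew-symmetric, $\frac d{dt}\la x,y\ra=-\ell_xy^\top Ay+\ell_yx^\top A^\top x=0$.

Next, $Ay^*=A^\top x^*=0$, so
\[
\frac d{dt}\tfrac12\|z-z^*\|^2=(\ell_y-\ell_x)f(x,y).
\]
In WoLF-IGA we have $\ell_y<\ell_x$ when $f>0$, and $\ell_y>\ell_x$ when $f<0$. The derivative is therefore nonpositive, whatever rates are used when $f=0$. Each simplex has inradius $1/\sqrt6$, so the trajectory never reaches the boundary. Finally,
\[
\|z-z^*\|^2\ge2|\la x-x^*,y-y^*\ra|=2\big|\la x,y\ra-\tfrac13\big| .\qquad\square
\]

\subsection{Proof of Lemma \ref{lem:ema}}

The entries of $\tilde D_t$ stay in $[-\Gamma,\Gamma]$, so the diagonal entries of $D_t$ lie in $[1,\Gamma]$. For $k=1$, an entry of $D_t$ changes in one round by at most $2\Gamma(1-\beta_{t+1})$. For $k=2$, its square changes by at most $\Gamma^2(1-\beta_{t+1})$, so the entry changes by at most half of this. The old and the new entry are both at least $1$, which gives both multiplicative bounds. $\square$

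\subsection{Proof of Theorems \ref{th:main} and \ref{th:n}}

Superscripts denote players. For a scaled GIGA player, set $b_t=0$, $P_t=0$ and $E_t(u)=\frac12\|x_t-u\|_t^2$. Then \eqref{eq:f1}, \eqref{eq:f2} and \eqref{eq:step} remain valid, by the first condition in \eqref{eq:vi}. Write
\[
U^i=\sum_{t<T}U^i_t,\qquad P^i=\sum_{t<T}P^i_t,\qquad U=\sum_iU^i,\qquad P=\sum_iP^i,
\]
and let $U^{\rm W}$ be the sum of $U^i$ over the WoLF players. We take $c\le1/2$.

\textbf{The WoLF players control all motion.} We claim that
\begin{equation}\label{eq:force}
U\le2L\Omega^2+6U^{\rm W}.
\end{equation}
This is trivial if every player runs Algorithm~\ref{alg}, as in Theorem~\ref{th:n}. Otherwise, by symmetry, let $y$ be the GIGA player. Smoothness, \eqref{eq:f2} and \eqref{eq:f4} give
\begin{align*}
f(z_{t+1})-f(z_t)&\ge-q^x_t-\la g^x_t,p^x_t\ra+q^y_t-\tfrac L2\|z_{t+1}-z_t\|^2\\
&\ge-2U^x_t+U^y_t-\tfrac12(U^x_t+U^y_t).
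\end{align*}
By Assumption~\ref{as:l}, $f(z_T)-f(z_0)\le L\Omega^2$. Summing over $t$, we get $U\le L\Omega^2+3U^x+U/2$, which is \eqref{eq:force}.

\textbf{Proof of \eqref{eq:master}.} By \eqref{eq:f2},
\[
\|F(z_{t+1})-F(z_t)\|^2\le2L^2\gamma_t\sum_iU^i_t .
\]
Take $\tau=(24C_0)^{-1/2}/L$ and $c\le(24C_0)^{-1/2}$. Applying Lemma~\ref{lem:sum} to each WoLF player and using \eqref{eq:force}, we obtain
\[
U\le2L\Omega^2+6C_0\big(P/\tau+2L^2\tau^2U+\tau L^2\Omega^2S_T\big).
\]
The coefficient of $U$ on the right is $1/2$. Hence, for an absolute constant $C_1$,
\begin{equation}\label{eq:UP}
U\le C_1L\,(P+\Omega^2S_T).
\end{equation}
Summing \eqref{eq:step} over rounds and players gives, for every $u\in\Z$,
\begin{equation}\label{eq:tel}
\sum_{t<T}\gamma_t\la F(z_t),z_t-u\ra+P\le3\Gamma\Omega^2S_T+\frac cL\,U .
\end{equation}
Take $c\le1/(5C_1)$. Then \eqref{eq:UP} gives $P\ge5cU/L-\Omega^2S_T$, and therefore
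\begin{equation}\label{eq:master2}
\sum_{t<T}\gamma_t\la F(z_t),z_t-u\ra+\frac{4c}L\,U\le4\Gamma\Omega^2S_T .
\end{equation}
It remains to bound the residual. By \eqref{eq:vi} and $q^i_t\le\gamma_tG_i\|a^i_t\|_t$,
\[
\res(z_t)\le\sum_i\big(\gamma_tG_i+\sqrt\Gamma\,\Omega_i\big)\|a^i_t\|_t\le2\sqrt\Gamma\,\Omega\Big(\sum_i\|a^i_t\|_t^2\Big)^{1/2}
\]
whenever $\gamma_tL\le1$. With \eqref{eq:f1}, this gives
\begin{equation}\label{eq:res}
\gamma_t\res(z_t)^2\le4\Gamma\Omega^2\sum_iU^i_t .
\end{equation}
Now \eqref{eq:master} follows from \eqref{eq:master2}.

\textbf{Non-convex--non-concave case.} The first term of \eqref{eq:master} is nonnegative, as the choice $u=z^*$ shows. This gives the residual bound.

\textbf{Convex--concave case.} For $u=(x',y')$, we have $f(x_t,y')-f(x',y_t)\le\la F(z_t),z_t-u\ra$. Jensen's inequality and \eqref{eq:master} give the bound on the gap.

\textbf{Convergence of the iterates.} In both theorems $F$ is monotone. The continuous function $\res$ has a zero on the compact convex set $\Z$. Each zero $u$ is an equilibrium and satisfies $\la F(z),z-u\ra\ge0$ for all $z\in\Z$.

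Since $S_T$ is bounded, \eqref{eq:master2} and \eqref{eq:tel} at such a point show that $\sum_tU^i_t$ and $\sum_tP^i_t$ are finite. By \eqref{eq:res} and $\sum_t\gamma_t=\infty$, a subsequence of $z_t$ converges to a zero $\bar z$ of $\res$.

Fix a player, and denote its strategy by $x_t$ and its block of $\bar z$ by $\bar x$. We construct numbers $\Phi_t\ge0$ such that
\begin{equation}\label{eq:fejer}
\gamma_t\la g_t,x_t-\bar x\ra\le\Phi_t-\Phi_{t+1}+\xi_t,\qquad\xi_t\ge0,\qquad\sum_t\xi_t<\infty,
\end{equation}
and such that, along any subsequence, $\Phi_t\to0$ if and only if $x_t\to\bar x$. For a GIGA player, take $\Phi_t=E_t(\bar x)$ and use \eqref{eq:step}. For a WoLF player, \eqref{eq:d} shows that $\|d_t\|_t$ has a limit, and there are two cases.

$\bullet$ If the limit is zero, take $\Phi_t=E_t(\bar x)$ and again use \eqref{eq:step}.

$\bullet$ If the limit is positive, then $\|h_t\|_t\ge\|d_{t+1}\|_t$ is eventually bounded away from zero. Since $\sum_tP_t<\infty$, we get $\sum_t\gamma_t\|b_t\|_t<\infty$, and so $\sum_t\|p_t\|_t<\infty$. Take $\Phi_t=\frac12\|x_t-\bar x\|_t^2$. Then \eqref{eq:f5} gives \eqref{eq:fejer} with $\xi_t=\gamma_tq_t+\sqrt\Gamma\,\Omega\|p_t\|_t+\rho_t\Gamma\Omega^2$.

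Sum \eqref{eq:fejer} over the players. The left side becomes nonnegative, so $\sum_i\Phi^i_t$ converges. Its limit is zero along the chosen subsequence, hence along the whole sequence. Thus $z_t\to\bar z$. $\square$

\subsection{Proof of Corollaries \ref{cor:orig} and \ref{cor:ema}}

For Corollary~\ref{cor:orig}, set $\gamma_t=\max\{\eta^x_t,\eta^y_t\}$ and $D^i_t=(\gamma_t/\eta^i_t)I$. A scalar matrix changes neither the projection nor the ratio defining $\delta_t$, so this reproduces the unscaled methods. The ratio $\eta^x_t/\eta^y_t$ is monotone and has a finite positive limit. Hence Assumption~\ref{as:d} holds with $\sum_t\rho_t<\infty$. Apply Theorem~\ref{th:main} from a round after which $\gamma_t\le c/L$.

For Corollary~\ref{cor:ema}, Lemma~\ref{lem:ema} gives $S_T\le2$ when $\beta_t\equiv\beta$. For Adam's rule,
\[
1-\beta_t=1-\beta+\frac{\beta^{t+1}}{1+\beta+\dots+\beta^t}\le1-\beta+\frac1{t+1},
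\]
so $S_T\le2+C_\Gamma\log(T+1)$. Substitute these bounds into Theorem~\ref{th:main}. $\square$

\subsection{Proof of Theorem \ref{th:nnr}}

All constants below are positive and depend only on the game and $\varepsilon$, and $T$ is assumed large. Since $\res\le L\Omega^2$, we may assume that $\lambda=\varepsilon/(4L\Omega^2)\le1/4$. Put $t_0=\lceil\lambda T\rceil\le2\lambda T$. The hypothesis gives $\sum_{t=t_0}^{T-1}\res(z_t)\ge\varepsilon T/2$, and hence
\[
\sum_{t=t_0}^{T-1}\res(z_t)^2\ge\varepsilon^2T/4 .
\]

On these rounds we move the schedule into the scaling. The method is Algorithm~\ref{alg} with the constant step $\gamma=\eta_{t_0}$ and $D_t=(\gamma/\eta_t)I$. Assumption~\ref{as:d} holds with $\Gamma=\lambda^{-1/2}$ and $\sum_{t=t_0}^{T-1}\rho_t\le1/(2\lambda)$.

Let $U^i$ and $P^i$ now denote sums over $t_0\le t<T$. Put $H=\gamma T$, so that $H\to\infty$ and $\gamma\to0$ as $T\to\infty$. By \eqref{eq:res}, \eqref{eq:f2} and the definition of $P_t$, there are constants $\mu$ and $K$ with
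\[
U^1+U^2\ge\mu H,\qquad U^i\le KH,\qquad P^i\le KH .
\]
The gradient of player $i$ depends only on the strategy of the opponent $j$, so $\|g^i_{t+1}-g^i_t\|^2\le2L^2\gamma U^j_t$. After increasing $K$, Lemma~\ref{lem:sum} gives
\begin{equation}\label{eq:two}
U^i\le K\big(P^i/\tau+\tau^2U^j+\tau\big)\qquad\text{for every }\tau\ge\gamma .
\end{equation}
We use this inequality at two scales.

First take $\tau=4K^2/\mu$. For large $T$, we get $U^i\le\mu H/2+K\tau^2U^j$. Together with $U^i+U^j\ge\mu H$, this gives $U^j\ge\mu'H$ for a constant $\mu'$ and for both values of $j$.

Next take $\tau=\sqrt{\mu'}/(2K)$. For large $T$, the last two terms of \eqref{eq:two} contribute at most $\mu'H/2$. Hence $P^i\ge\mu''H$ for a constant $\mu''$ and for both values of $i$.

Sum \eqref{eq:step} over $t_0\le t<T$ and divide by $\gamma$. For either player and every $u$,
\[
\sum_{t=t_0}^{T-1}\la g_t,x_t-u\ra\le\mathcal O(1/\gamma)-\mu''T+KH=-\mu''T+\mathcal O(\sqrt T).
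\]
For $t<t_0$, use \eqref{eq:step} with $D_t=I$ and $\gamma_t=\eta_t$. Dividing by $\eta_t$ and summing by parts gives
\[
\sum_{t<t_0}\la g_t,x_t-u\ra\le\frac{3\Omega^2}{\eta_{t_0-1}}+L^2\Omega^2\sum_{t<t_0}\eta_t=\mathcal O(\sqrt T).
\]
The claim follows with $\kappa=\mu''/2$. $\square$

\subsection{Proof of Theorem \ref{th:var}}

Lemma~\ref{lem:sum} with $\tau=C_0\gamma$ gives
\[
\gamma\sum_{t<T}q_t\le\sum_{t<T}P_t+C_0^3\gamma^2\sum_{t<T-1}\|g_{t+1}-g_t\|^2+C_0^2\gamma^2G_x^2S_T .
\]
Sum \eqref{eq:step} over $t<T$, insert this bound, and divide by $\gamma$. The claim follows with $C=C_0^3$. $\square$

\end{document}
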